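# How Many Estimating Equations Does Robust Sparse Estimation of Gaussian Multiresponse Regression and Inverse Covariance Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how robust an estimator of a sparse multiresponse regression and its inverse noise covariance can be when it is defined by $D$ continuous estimating equations. The model has $p$ standard Gaussian predictors and $q$ responses with well-conditioned Gaussian noise. Of its $m=q(p+q)$ matrix entries, at most $s\le 10q$ differ from their null values. A small fraction $\epsilon$ of the data is arbitrary. For $D$ between roughly $m$ and $m^2$, the smallest worst-case Frobenius bias over approximate solutions is

$$\epsilon\,\min\{\sqrt s,\ (m^2/D)^{1/4}\}$$

up to logarithmic factors. In particular, the approximate stationary points of any smooth penalized loss with $O(m)$ parameters are, up to such factors, no more robust than entry-by-entry estimation. The optimal trade-off is attained by that simple method together with a new one, which reweights the data inside a random sketch. We also prove a lower bound for randomized statistical query algorithms. Even for graphs of degree one, those making polynomially many queries need an accuracy that corresponds to nearly $q^2$ samples.

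**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Robust estimation, multiresponse regression, inverse covariance, M-estimation, maximum bias, sketching

## 1. INTRODUCTION

We study the joint estimation of a sparse regression matrix and a sparse inverse covariance matrix from data that contain outliers. The usual remedy for outliers is to keep the sparsity penalties of the Gaussian likelihood method MRCE [23] and change the loss. Lozano, Jiang and Deng [20] derived such a loss from the $L_2$ distance. Their estimator, REG-ISE, gives each observation one weight that is shared by all the responses. Losses based on the $t$ distribution [13] and on the $\gamma$-divergence [18] follow the same plan for graphical models.

This raises the question of whether some loss makes joint estimation more robust than separate estimation. Robustifying each entry separately, as in [19], costs about $\epsilon$ per entry, and so $\epsilon\sqrt s$ in Frobenius norm. The best possible bias is of order $\epsilon$ [11, 6]. With one response and clean predictors, the penalized Huber loss nearly attains it [5]. Spectral filters nearly attain it for Gaussian covariances [7, 1], but they inspect all fourth moments, which far outnumber the parameters.

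The classical obstruction is that the sensitivity of a locally linear estimator grows like the square root of the dimension [16, 17]. That is a statement about the limit $\epsilon\to0$, and it does not show what auxiliary parameters can achieve at a given $\epsilon$. Other negative results concern convex losses for location [22], convex losses with corrupted predictors [4], and local optima in uncontaminated sparse regression [25]. To our knowledge, no earlier result covers arbitrary smooth losses with arbitrary auxiliary parameters in the present model.

We measure an estimator by the number $D$ of averages that define it. Under the Gaussian model of Section 2, *our contributions* are the following.

- For $s\le10q$ and small $\epsilon$, we find the optimal bias up to logarithmic factors, for $D$ from roughly $m$ to $m^2$ (Theorem 1). Nothing improves on $\epsilon\sqrt s$ until $D$ is about $(m/s)^2$. Bias near $\epsilon$ takes about $m^2$ equations once $s$ exceeds a polylogarithm.
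- For bounded equations solved to a given tolerance, the lower bound needs no continuity, and it holds when only the responses are contaminated (Theorem 2).
- We construct an estimator that matches the lower bound. It compresses the sufficient statistics to about $\sqrt D$ dimensions and learns the sample weights there.
- We show that randomization and many more averages do not help unless the averages are very accurate (Theorem 3). Earlier statistical query bounds use a sparse mean or a dense covariance block [10, 9], and the quadratic bound for robust testing [8] concerns general covariances. Our instances have degree one.

## 2. MODEL SETUP

Let $p\ge0$, $q\ge2$, and

$$y=B'x+e,\qquad x\sim\mathcal N(0,I_p),\qquad e\sim\mathcal N(0,\Omega^{-1}),$$

with $x$ and $e$ independent. Write $z=(x,y)$ and $\beta=(B,\Omega)$, and let $G_\beta$ be the law of $z$. The null model $\beta_0=(0,I)$ has the standard Gaussian law $\gamma$. The error is measured by

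$$\|\beta-\tilde\beta\|=\|B-\tilde B\|_F+\|\Omega-\tilde\Omega\|_F .$$

The parameter class is

$$\mathcal C_s=\{\beta:\ \|B\|_0+\|\Omega-I\|_0\le s,\ \ \|B\|_{\rm op}\le1,\ \ \tfrac12I\preceq\Omega\preceq2I\},$$

where $\|\cdot\|_0$ counts nonzero entries.

The data follow $P=(1-\epsilon)G_\beta+\epsilon Q$, with $Q$ arbitrary and $0<\epsilon\le1/2$. We speak of *response contamination* if $x\sim\mathcal N(0,I_p)$ under $Q$ as well. We work with population averages $E_P$, so all errors are biases that remain with unlimited data.

Throughout, $m=q(p+q)$ and $L=\log(m/\epsilon)$. The letters $c,C,\epsilon_0$ denote positive absolute constants, which may change from line to line.

## 3. THE BIAS OF ESTIMATING EQUATIONS

### 3.1 Estimating Systems

A *system of size $D$* consists of:

- a set of states $\Theta$;
- measurable functions $\psi_\theta:\mathbb R^{p+q}\to\mathbb R^D$;
- an update map $F:\Theta\times\mathbb R^D\to\Theta$;
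- an arbitrary read-out $\hat\beta(\theta)$.

A state $\theta$ is a *$\tau$-solution at $P$* if

$$\theta=F(\theta,v)\quad\text{for some } v \text{ with } \|v-E_P\psi_\theta\|_\infty\le\tau .$$

Let $\mathrm{Bias}_\tau$ be the supremum of $\|\hat\beta(\theta)-\beta\|$ over $\beta\in\mathcal C_s$, over the contaminated versions $P$ of $G_\beta$, and over the $\tau$-solutions at $P$.

A system is *bounded* if $\psi_\theta$ takes values in $[-1,1]^D$. It is *regular* if $\Theta$ is a compact convex subset of a Euclidean space, $F$ is continuous, and $\psi_\theta(z)$ is continuous in $(\theta,z)$ and bounded by a polynomial in $|z|$. By Brouwer's theorem, a bounded regular system has an exact solution at every $P$.

The basic example is the minimization of $E_P\,\mathrm{loss}(\theta,z)+J(\theta)$ over a compact convex $\Theta\subset\mathbb R^D$, where $J$ is a continuous convex penalty. Take $\psi_\theta=\nabla_\theta\,\mathrm{loss}$ and let $F$ be the proximal gradient step. The solutions are then the stationary points. The state may include auxiliary parameters besides $\beta$.

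### 3.2 The Optimal Bias

**THEOREM 1.** *Let $4\le s\le10q$ and $1\le D\le m^2$, and put $\kappa=\min\{\sqrt s,(m^2/D)^{1/4}\}$.*

*(a) Every regular system of size $D$ satisfies, for every $\tau>0$,*

$$\mathrm{Bias}_\tau\ge c\,\epsilon\kappa/L .$$

*(b) If $\epsilon\le\epsilon_0$ and $D\ge CmL^3$, some bounded regular system of size at most $D$ satisfies, for every $\tau\le(\epsilon/m)^C$,*

$$\mathrm{Bias}_\tau\le C\epsilon\kappa L^{5/4}.$$

The bound in (a) does not weaken as $\tau\to0$. It requires no convexity, equivariance, or conditioning of the equations. All proofs are in the Appendix.

### 3.3 Hidden Matchings

The hard instances are simple. Fix disjoint sets $V_1,V_2$ of coordinates of $z$, of sizes $n_1,n_2$, in one of two ways:

- **(R)** $V_1$ holds the predictors and $V_2$ the responses;
- **(G)** $V_1$ and $V_2$ each hold $\lfloor q/2\rfloor$ responses.

Given a matching between $V_1$ and $V_2$, the *matching model of strength $a$* is the centered Gaussian law with unit variances, correlation $a$ on each matched pair, and no other correlations. If it has $j$ edges and $a\le1/4$, its parameter lies in $\mathcal C_{4j}$. Moreover $\|B\|_F=a\sqrt j$ in case (R), and $\|\Omega-I\|_F\ge a\sqrt j$ in case (G).

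**THEOREM 2.** *Let $1\le h\le\min(n_1,n_2)$ be an integer, with $h=1$ or $D\le(n_1n_2/h)^2$. Let $0<\tau\le1$ and $\ell=\log(3h/\tau)$. For every measurable $\psi:\mathbb R^{p+q}\to[-1,1]^D$, there is a matching model of strength $\epsilon/(400\ell)$, with between $h/2$ and $h$ edges, that has a response-contaminated version $P$ with*

$$\|E_P\psi-E_\gamma\psi\|_\infty\le\tau .$$

Thus, for any bounded system, a solution at $\gamma$ is also a $\tau$-solution at such a $P$. This covers deterministic procedures that compute $D$ bounded averages adaptively: take the state to be the list of answers.

In Theorem 2 the contamination may depend on $\psi$. The next result removes that dependence. A *statistical query algorithm* may be randomized. It adaptively asks for $E_P\psi$, for functions with $|\psi|\le1$, and receives answers with arbitrary errors of at most $\tau$.

**THEOREM 3.** *Let $1\le h\le\min(n_1,n_2)$, $0<\tau\le1$ and $\ell=\log(60hD/\tau)$. Every statistical query algorithm with $D$ queries has, on some response-contaminated matching model in $\mathcal C_{4h}$, error at least*

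$$c\sqrt h\,\min\{\epsilon/\ell,\ \sqrt{\epsilon\tau/\ell}\}$$

*with probability at least $0.4$.*

Fix a small $\epsilon$, and take $h=\lfloor q/2\rfloor$ and $D=q^{O(1)}$. Bounded error then forces $\tau=O((\log q)/q)$. This is the accuracy supplied by about $q^2/\log^2q$ samples, nearly the number needed for a dense covariance [7]. An exhaustive tournament over the matching models needs only $O(q\log q)$ samples [3].

### 3.4 A Sketched Reweighting Estimator

Let $u=u(z)\in\mathbb R^k$ be a continuous feature, with mean $\nu_\beta$ and covariance $V_\beta$ under $G_\beta$. We require constants $K,R_0\ge1$ such that, for all $\beta,\tilde\beta\in\mathcal C_s$:

(C1) $|\nu_\beta|\le R_0$, and $\|v'(u-\nu_\beta)\|_{L_j(G_\beta)}\le Kj$ for all unit vectors $v$ and all $j\ge2$.

(C2) $\|V_\beta-V_{\tilde\beta}\|_{\rm op}\le K|\nu_\beta-\nu_{\tilde\beta}|$.

A *stage* of radius $R$ starts from a center $\nu$ and a guess $V(\nu)$ of the covariance, specified in Appendix D. Put

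$$r=u-\nu,\qquad \lambda=e^2\big(2K\log(1/\epsilon)+R\big)^2,\qquad \mathcal S=\{M\succeq I/(2k):\operatorname{tr}M=1\}.$$

The stage uses the weights $w=\min\{1,(2-r'Mr/\lambda)_+\}$. It solves for $M$ and a new center $\nu^+$:

$$M=\mathrm{proj}_{\mathcal S}\big(M+E_P[wrr']-V(\nu)\big),\qquad \nu^+=\mathrm{proj}_{\{|\cdot|\le R_0\}}\big(\nu+E_P[wr]\big).\tag{1}$$

We begin with $\nu=0$ and $R=R_0$, and halve $R$ after each stage.

**LEMMA 1.** *Assume (C1), (C2) and $\epsilon\le\epsilon_0$. At most $\lceil\log_2(R_0/\epsilon)\rceil$ stages, each of size at most $2k^2$, form a bounded regular system with the following property. If $\tau\le(\epsilon/(kR_0))^C$, the last center of every $\tau$-solution is within $C\epsilon\log(1/\epsilon)$ of $\nu_\beta$. Here $C$ and $\epsilon_0$ depend only on $K$.*

Lemma 1 is a fixed-point form of spectral filtering [7, 1, 26]. The saving in equations comes from the choice of $u$.

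**LEMMA 2.** *If $\max\{p+q,\,Cs\log m\}\le k\le m$, there is a $k\times m$ matrix $\Phi$ such that $u=\Phi\operatorname{vec}(zy')$ satisfies (C1) and (C2) with $K=C$ and $R_0=C\sqrt q$, and*

$$|\nu_\beta-\nu_{\tilde\beta}|\ge c\sqrt{k/m}\,\|\beta-\tilde\beta\|\qquad(\beta,\tilde\beta\in\mathcal C_s).\tag{2}$$

### 3.5 Insights into the Exponent

The following picture is not used in the proofs. Outliers can cancel $h$ weak entries in the second moments. They then betray themselves through the joint fluctuation of *pairs* of these entries. There are about $h^2$ such pairs among $m^2$, and $D$ functions capture a fraction $D/m^2$ of them on average. The outliers therefore stay hidden until $h\approx m/\sqrt D$.

Conversely, a sketch of dimension $k\approx\sqrt D$ retains a fraction $k/m$ of the energy of every sparse signal. Its whole covariance matrix fits within the budget of $D$ averages.

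## 4. APPLICATIONS

### 4.1 Penalized Losses

Restrict the parameters to a compact convex set on which $\Omega\succ0$. MRCE and the penalized $t$ likelihood are then regular systems of size at most $m$. The stationarity conditions of REG-ISE involve only the averages of $w$, $wxr'$ and $wrr'$, where now $r=y-B'x$ and $w=\exp(-r'\Omega r/2)$. Since $E_Pw$ is bounded away from zero, REG-ISE is a regular system of size at most $m+1$.

If $D\le2m$ and $4\le s\le10q$, then $\kappa\ge\sqrt s/4$. Each of these methods therefore has, to any tolerance, approximate stationary points with bias at least $c\epsilon\sqrt s/L$. Changing the tuning parameters, or passing to another loss that gives a regular system of this size, does not help. If the objective is strongly convex uniformly in $P$, letting $\tau\to0$ gives the same bound for the minimizer itself.

### 4.2 Variable Selection

Suppose a bounded system with $D\le(n_1n_2/h)^2$ selects nothing on clean null data. By Theorem 2, it also has a $\tau$-solution that selects nothing on data with at least $h/2$ true effects of size $\epsilon/(400\ell)$. Its $F_1$ score there is zero.

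An estimator with Frobenius bias $O(\epsilon)$, thresholded at half that size, makes only $O(\ell^2)$ mistakes on the same data. Its $F_1$ score tends to one when $h/\ell^2\to\infty$.

## 5. CONCLUDING REMARKS

Sharing sample weights among responses can reduce the bias from about $\epsilon\sqrt s$ to about $\epsilon$, but the weights must depend on many more averages than the model has parameters.

Four limitations remain. The matching bounds require $s\le10q$, although the lower bound for $s=10q$ holds for all larger $s$. The bounds differ by logarithmic factors. For nonconvex losses they concern approximate stationary points rather than global minimizers. Finally, we count equations and do not claim that our read-out runs in polynomial time.

## APPENDIX

### A. GAUSSIAN TOOLS

In Appendices A–C, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ refer to $\gamma$. Let $U_\rho$ multiply the Hermite component of degree $n$ by $\rho^n$. Nelson's hypercontractive inequality [21] states that

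$$\|U_\rho f\|_{r_2}\le\|f\|_{r_1}\qquad\text{if } 1<r_1\le r_2 \text{ and } \rho^2\le\frac{r_1-1}{r_2-1}.$$

Let $H_n$ be the orthonormal Hermite polynomials. For an edge $e=(i,j)$ and a matching $S$, put

$$\phi_e^{(b)}=\sum_{n\ge1}b^nH_n(z_i)H_n(z_j),\qquad \phi_S^{(b)}=\prod_{e\in S}\phi^{(b)}_e .$$

We omit the superscript when $b=a$. By Mehler's formula, the matching model on $\mathcal M$ has density $\prod_{e\in\mathcal M}(1+\phi_e)$ with respect to $\gamma$. For $0\le b\le1/2$ and $|S|=j\ge1$, we have the following facts.

**(F1)** $\|\phi^{(b)}_S\|_2\le(\sqrt2\,b)^j$ and $U_\rho\phi_S^{(b)}=\phi_S^{(\rho^2b)}$.

**(F2)** The function $\phi^{(b)}_S$ integrates to zero in each variable that it involves. Hence its conditional mean given $x$ is zero, and matchings with different vertex sets give orthogonal functions. At most $j!$ matchings share a vertex set.

**(F3)** Suppose $|\mathcal M|\le h$, $\ell\ge\log(3h)$, $|t|\ge1$ and $|t|\ell a\le1/12$. Then the negative part of $\prod_{e\in\mathcal M}(1+t\phi_e)$ has integral at most $e^{-2\ell}$.

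The first two facts follow from the expansion. For the third, take $r=3\ell$. Hypercontractivity and (F1) give $\|t\phi_e\|_r\le\sqrt2\,ra|t|\le1/e$. Since $(1+t\phi_e)_-\le|t\phi_e|^r$, we get $\|1+t\phi_e\|_1\le1+2e^{-3\ell}$. The factors are independent with mean one. The negative part of their product therefore has integral at most

$$\tfrac12\big[(1+2e^{-3\ell})^h-1\big]\le2he^{-3\ell}\le e^{-2\ell}.$$

### B. PROOF OF THEOREM 2

Put $a=\epsilon/(400\ell)$ and $T=1/(12\ell a)$. Step 2 combines hypercontractivity with a random matching, a device known from communication complexity [14].

**Step 1: duality.** Let $\mathcal F$ be the set of functions $f=\alpha'\psi+\alpha_0(x)$ with $\alpha\in\mathbb R^D$, $0\le f\le2/\tau$ almost everywhere, and $E_\gamma f\le1$. It suffices to find a matching model $G$, of the stated strength and size, with

$$E_Gf\le1+\epsilon\qquad\text{for all }f\in\mathcal F.\tag{3}$$

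Indeed, suppose that no response contamination of $G$ works. Consider the vectors

$$(1-\epsilon)E_G\psi+\epsilon E_Q\psi-E_\gamma\psi,$$

where $Q\ll\gamma$ has the standard $x$-marginal. They form a convex set that misses $[-\tau,\tau]^D$. So some $\alpha\ne0$ has inner product at least $\tau\|\alpha\|_1$ with all of them.

Let $f=\alpha'\psi-\operatorname{ess\,inf}_y\alpha'\psi$. Then $0\le f\le2\|\alpha\|_1$. Also $\inf_QE_Qf=0$, as is seen by taking the conditional density of $y$ proportional to $e^{-nf}$ with $n\to\infty$. All three laws have the same $x$-marginal, so

$$(1-\epsilon)E_Gf\ge E_\gamma f+\tau\|\alpha\|_1 .$$

Scale $\alpha$ so that the right side equals one. Then $f\in\mathcal F$ and $E_Gf\ge1/(1-\epsilon)$, which contradicts (3).

**Step 2: interactions between edges are small.** Draw a uniform matching $\mathcal M$ with $h$ edges and independent uniform signs $\eta_e$. Write $\eta_S=\prod_{e\in S}\eta_e$ and

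$$\Psi_t(f)=\Big\langle f,\prod_{e\in\mathcal M}(1+t\eta_e\phi_e)\Big\rangle=E_\gamma f+\sum_{j=1}^ht^jc_j(f),\qquad c_j(f)=\sum_{S\subset\mathcal M,\,|S|=j}\eta_S\langle f,\phi_S\rangle .$$

Fix $2\le j\le h$. Let $v(f)$ be the vector of the numbers $\langle f,\phi_S\rangle$, indexed by all $j$-edge matchings between $V_1$ and $V_2$. By (F2), the term $\alpha_0(x)$ contributes nothing. So $v(f)$ lies in a fixed subspace of dimension at most $D$.

For $f\in\mathcal F$ we have $E_\gamma f^{1+1/\ell}\le(2/\tau)^{1/\ell}\le e$. Hence $g=U_{\ell^{-1/2}}f$ satisfies $\|g\|_2\le e$. By (F1), $\langle f,\phi_S\rangle=\langle g,\phi_S^{(\ell a)}\rangle$. Grouping the matchings by vertex set and applying Bessel's inequality gives

$$|v(f)|^2\le e^2\,j!\,(2\ell^2a^2)^j .$$

The random vector $\xi_S=\eta_S\mathbf 1\{S\subset\mathcal M\}$ has second moment matrix $\pi_jI$, where

$$\pi_j=\frac{(h)_j}{(n_1)_j(n_2)_j}\le\Big(\frac{eh}{n_1n_2}\Big)^j\tag{4}$$

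and $(n)_j$ denotes the falling factorial. Since $j!\le2h^{j-2}$, $h^2\le n_1n_2$ and $D\le(n_1n_2/h)^2$, we have $D\pi_j\,j!\le2e^j$. Projecting $\xi$ on the fixed subspace, we obtain

$$E\sup_{f\in\mathcal F}|c_j(f)|\le\sqrt{D\pi_j}\,\sup_f|v(f)|\le\sqrt2\,e\,(\sqrt{2e}\,\ell a)^j .$$

Therefore $X=\sum_{j\ge2}T^j\sup_f|c_j(f)|$ satisfies

$$EX\le\sqrt2\,e\sum_{j\ge2}(\sqrt{2e}/12)^j\le1/5 .$$

If $h=1$, then $X=0$.

**Step 3: positivity controls the linear term.** By (F3), whose proof is unaffected by the signs, $\Psi_{-T}(f)\ge-(2/\tau)e^{-2\ell}\ge-1$. Hence $Tc_1(f)\le2+X$, and

$$\Psi_1(f)\le1+(2+2X)/T\qquad(f\in\mathcal F).\tag{5}$$

**Step 4: removing the negative edges.** Split $\mathcal M$ into $\mathcal M^+$ and $\mathcal M^-$ according to the signs. We have $E[X\mid\mathcal M^+]\le1$ with probability at least $4/5$, and $|\mathcal M^+|\ge h/2$ with probability at least $1/2$. Fix an $\mathcal M^+$ with both properties, and let $G$ be its matching model. Averaging (5) over $\mathcal M^-$ gives

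$$E_G[fW]\le1+4/T\le1+\epsilon/8,\qquad W=E\Big[\prod_{e\in\mathcal M^-}(1-\phi_e)\Bigm|\mathcal M^+\Big].\tag{6}$$

The function $W$ involves only coordinates not covered by $\mathcal M^+$. It therefore has the same law under $G$ as under $\gamma$.

Given $\mathcal M^+$, the matching $\mathcal M^-$ is uniform of some size $\bar h$ on the remaining $\bar n_1$ and $\bar n_2$ vertices, and $\bar h\le\min(\bar n_1,\bar n_2)$. Thus

$$W-1=\sum_{j\ge1}W_j,\qquad W_j=(-1)^j\bar\pi_j\sum_{|S|=j}\phi_S,$$

where $\bar\pi_j$ is defined as in (4) and $S$ ranges over matchings of the remaining vertices. With $r=3\ell$, hypercontractivity, (F1) and (F2) give

$$\|W_j\|_r^2\le\bar\pi_j^2\binom{\bar n_1}{j}\binom{\bar n_2}{j}(j!)^2(2r^2a^2)^j=\frac{(\bar h)_j^2}{(\bar n_1)_j(\bar n_2)_j}(2r^2a^2)^j\le(2r^2a^2)^j .$$

Summing over $j$, we get $\|W-1\|_r\le\epsilon/40$. Splitting according to whether $|W-1|$ exceeds $\epsilon/8$,

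$$E_G[f(1-W)]\le\frac\epsilon8E_Gf+\frac2\tau\cdot\frac\epsilon8\cdot5^{-r}\le\frac\epsilon8E_Gf+\frac\epsilon8 .$$

Together with (6), this yields $E_Gf\le(1+\epsilon/4)/(1-\epsilon/8)\le1+\epsilon$. This is (3). ∎

### C. PROOF OF THEOREM 3

We use the average correlation method of [12]. Put $a=c\min\{\epsilon/\ell,\sqrt{\epsilon\tau/\ell}\}$ and $t=-(1-\epsilon)/\epsilon$. Fix $h$ vertices on each side. Let $\pi$ be a uniform perfect matching of them, and let $G_\pi$ be its model of strength $a$.

The function $f_\pi=\prod_{e\in\pi}(1+t\phi_e)$ has conditional mean one given $x$. Let $Q_\pi$ have density $(f_\pi)_+/E_\gamma[(f_\pi)_+\mid x]$. By (F3), this density is within $2e^{-2\ell}\le\tau/2$ of $f_\pi$ in $L_1$. So $P_\pi=(1-\epsilon)G_\pi+\epsilon Q_\pi$ is a response contamination. Its density is within $\tau/2$ of $1+g_\pi$ in $L_1$, where

$$g_\pi=\sum_{S\subset\pi,\,|S|\ge2}d_{|S|}\phi_S,\qquad d_j=1-\epsilon+\epsilon t^j,\qquad |d_j|\le2\epsilon^{1-j}.$$

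Single edges do not appear because $d_1=0$.

Let $\sigma$ be an independent copy of $\pi$, and let $N$ be the number of cycles of $\pi^{-1}\sigma$. Submatchings of $\pi$ and $\sigma$ have the same vertex set only if that set is a union of cycles. Put $b=2a^2/\epsilon^2\le1/(10\ell)$. By (F1), a union containing $j\ge2$ edges of $\pi$ contributes at most $4\epsilon^2b^j$ to $\langle g_\pi,g_\sigma\rangle$. Hence, by (F2),

$$\langle g_\pi,g_\sigma\rangle\le4\epsilon^2\Big(Nb^2+\sum_{i\ge2}\binom Nib^i\Big)\le6\epsilon^2b^2N^2e^{bN}.$$

Fix $\psi$ with $|\psi|\le1$. Suppose that $\mathcal A=\{\pi:\langle g_\pi,\psi\rangle>\tau/2\}$ has probability at least $e^{-\ell}$. For a uniform permutation, $E2^N=h+1\le e^\ell$. So $\Pr(N>i\mid\pi,\sigma\in\mathcal A)\le e^{3\ell}2^{-i}$, and

$$\tau^2/4\le\big\|E[g_\pi\mid\mathcal A]\big\|_2^2=E[\langle g_\pi,g_\sigma\rangle\mid\pi,\sigma\in\mathcal A]\le C\epsilon^2b^2\ell^2\le4Cc^4\tau^2 .$$

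This is impossible for small $c$. Applying the same argument to $-\psi$, we find that $|E_{P_\pi}\psi-E_\gamma\psi|>\tau$ for at most a fraction $2e^{-\ell}$ of the matchings.

Now run the algorithm with the answers $E_\gamma\psi$. With probability at least $1-2De^{-\ell}\ge29/30$, all these answers are valid for $P_\pi$. If the output is at distance at least $a\sqrt h/2$ from $\beta_0$ with probability at least $0.4$, the empty matching proves the claim. Otherwise, with probability greater than $0.6-1/30$, the answers are valid for $P_\pi$ and the output is at distance at least $a\sqrt h/2$ from the parameter of $G_\pi$. Some fixed $\pi$ then proves the claim. ∎

### D. PROOF OF LEMMA 1

In this proof, constants may depend on $K$.

**The system.** For a stage of radius $R$, cover the ball $\{|\nu|\le R_0\}$ by finitely many open sets of diameter at most $R$. To each set assign $V_{\tilde\beta}$, for some $\tilde\beta$ whose mean lies within distance $R$ of that set. Assign zero if there is no such $\tilde\beta$. Blend these matrices by a partition of unity. By (C2), this gives a continuous $V(\nu)$ with $\|V(\nu)-V_\beta\|_{\rm op}\le3KR$ whenever $|\nu-\nu_\beta|\le R$.

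The state lists the centers and the matrices $M$ of all stages, and $F$ is given by the right sides of (1). If $w\ne0$, then $|r|^2\le4k\lambda$. Dividing $wr$ and $wrr'$ by $4k\lambda$ therefore makes the system bounded and regular. Our condition on $\tau$ ensures that each of the two averages in (1) is perturbed by at most $\epsilon$, in Euclidean and operator norm respectively.

**One stage.** Let $d=\nu_\beta-\nu$, and suppose $|d|\le R$ and $R\ge\epsilon$. Since $\operatorname{tr}M=1$, condition (C1) and Minkowski's inequality bound the $L_j(G_\beta)$ norm of $\sqrt{r'Mr}$ by $Kj+R$. Taking $j=2\log(1/\epsilon)$ gives $G_\beta(w<1)\le\epsilon^2$. By Cauchy–Schwarz,

$$|E_{G_\beta}[wr]-d|\le\epsilon(2K+R),\qquad \|E_{G_\beta}[wrr']-V_\beta-dd'\|_{\rm op}\le\epsilon(4K+R)^2 .$$

Let $Y$ be the perturbed value of $E_P[wrr']-V(\nu)$, and put $S_Q=\epsilon E_Q[wrr']\succeq0$. The bounds above show that $\|Y-S_Q\|_{\rm op}\le C(R+R^2)$.

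The first equation in (1) says that $M$ maximizes $\operatorname{tr}(YM)$ over $\mathcal S$. So the matrix $M_0=2M-I/k$, which is positive semidefinite with trace one, satisfies $\operatorname{tr}(YM_0)=\lambda_{\max}(Y)$. Since $w\,r'M_0r\le4\lambda$ everywhere,

$$\|S_Q\|_{\rm op}\le\operatorname{tr}(S_QM_0)+C(R+R^2)\le4\epsilon\lambda+C(R+R^2).$$

Cauchy–Schwarz gives $|\epsilon E_Q[wr]|\le(\epsilon\|S_Q\|_{\rm op})^{1/2}$. Projection onto the ball cannot increase the distance to $\nu_\beta$. Therefore

$$|\nu^+-\nu_\beta|\le C\big(\epsilon\log(1/\epsilon)+\sqrt{\epsilon R}+\sqrt\epsilon\,R\big).$$

The right side is at most $R/2$ if $\epsilon\le\epsilon_0$ and $R\ge C'\epsilon\log(1/\epsilon)$. Stop as soon as $R$ falls below this level. Induction over the stages completes the proof. ∎

### E. PROOF OF LEMMA 2

We adapt the net argument for restricted isometries [2]. Let $\Gamma$ be the covariance of $z$ and let $\Gamma_y=\Omega^{-1}+B'B$. Both have bounded operator norm. The mean $A_\beta$ of $zy'$ consists of the blocks $B$ and $\Gamma_y$, so

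$$c\|\beta-\tilde\beta\|\le\|A_\beta-A_{\tilde\beta}\|_F\le C\|\beta-\tilde\beta\|.$$

By Wick's formula, the covariance $H_\beta$ of $\operatorname{vec}(zy')$ has entries

$$\operatorname{Cov}(z_iy_j,z_{i'}y_{j'})=\Gamma_{ii'}(\Gamma_y)_{jj'}+A_{ij'}A_{i'j}.$$

In particular, $\operatorname{tr}H_\beta=(p+\operatorname{tr}\Gamma_y)\operatorname{tr}\Gamma_y+\|A_\beta\|_F^2$.

For distinct $\beta,\tilde\beta\in\mathcal C_s$, define the *secant*

$$(\alpha,\Xi)=\big(\operatorname{vec}(A_\beta-A_{\tilde\beta}),\ H_\beta-H_{\tilde\beta}\big)\big/\|\beta-\tilde\beta\|.$$

The formulas above give

$$|\alpha|\ge c,\qquad \|\Xi\|_{\rm op}\le C,\qquad \|\Xi\|_F\le C\sqrt m,\qquad |\operatorname{tr}\Xi|\le C(p+q)\sqrt q.\tag{7}$$

**A net of secants.** The map $\beta\mapsto(A_\beta,H_\beta)$ has first and second derivatives bounded by $m^C$ on the convex set $\{\|B\|_{\rm op}\le1,\ \frac12I\preceq\Omega\preceq2I\}$. A secant is the average, over the segment from $\tilde\beta$ to $\beta$, of the derivative in the unit direction $\delta=(\beta-\tilde\beta)/\|\beta-\tilde\beta\|$. It is thus an $m^C$-Lipschitz function of $(\beta,\tilde\beta,\delta)$.

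This triple has at most $4s$ free entries, and their positions can be chosen in at most $m^{4s}$ ways. Hence, for a small absolute constant $c'$, the set of secants contains a $(c'/m)$-net of size at most $\exp(Cs\log m)$.

**The random matrix.** Let $\Phi$ have independent $\mathcal N(0,1/m)$ entries. By standard Gaussian bounds [24], $\|\Phi\|_{\rm op}\le3$ except with probability $2e^{-ck}$. For a fixed secant, the same is true of the event $|\Phi\alpha|\ge\frac12\sqrt{k/m}\,|\alpha|$.

For a unit vector $v$, the form $v'\Phi\Xi\Phi'v$ has the law of $g'\Xi g/m$ with $g$ standard Gaussian. The Hanson–Wright inequality gives

$$|g'\Xi g-\operatorname{tr}\Xi|\le C\big(\sqrt t\,\|\Xi\|_F+t\|\Xi\|_{\rm op}\big)$$

except with probability $2e^{-t}$. Take $t=3k$ and a $1/4$-net of the unit sphere with at most $9^k$ points. By (7) and $p+q\le k\le m$,

$$\|\Phi\Xi\Phi'\|_{\rm op}\le C\big(q^{-1/2}+\sqrt{k/m}+k/m\big)\le C\sqrt{k/m}$$

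except with probability $2e^{-ck}$.

Since $k\ge Cs\log m$, one $\Phi$ satisfies these bounds on the whole net. Because $\|\Phi\|_{\rm op}\le3$, they extend to all secants with adjusted constants. The lower bound is (2). Combining it with the upper bound gives (C2).

Finally, $|\nu_\beta|\le3\|A_\beta\|_F\le C\sqrt q$. Each $v'(u-\nu_\beta)$ is a centered Gaussian quadratic with bounded variance, so hypercontractivity gives (C1). ∎

### F. PROOF OF THEOREM 1

**Part (a).** Use case (R) if $p\ge q$ and case (G) otherwise. Then $n_1n_2\ge m/18$ and $\min(n_1,n_2)\ge q/3$. The integer

$$h=\max\big\{1,\ \lfloor\min(s/4,\,n_1,\,n_2,\,n_1n_2/\sqrt D)\rfloor\big\}$$

satisfies $h\ge c\kappa^2$ and $4h\le s$, and it is admissible in Theorem 2. To remove the dependence on $\tau$, we contaminate the null model as well. Its outliers are chosen so that small errors in the averages can be corrected exactly.

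*Truncation.* Let $\Pi$ be the projection onto a closed ball $Z$, and put $\tilde\psi_\theta=\psi_\theta\circ\Pi$. By polynomial growth, we can take $Z$ so large that

$$\|E_{G_\beta}(\psi_\theta-\tilde\psi_\theta)\|_\infty\le\tau\qquad(\theta\in\Theta,\ \beta\in\mathcal C_s).\tag{8}$$

Let $\mathcal Q$ be the weakly compact convex set of probability measures on $Z$, and let $\mathcal K_\theta=\{E_Q\psi_\theta:Q\in\mathcal Q\}$.

*A fixed point.* Call $Q$ *central at $\theta$* if

$$E_Q\psi_\theta+(\mathcal K_\theta-\mathcal K_\theta)/(D+1)\subset\mathcal K_\theta .$$

By a theorem of Minkowski, a compact convex set $\mathcal K\subset\mathbb R^D$ with centroid zero satisfies $-\mathcal K\subset D\mathcal K$. So any $Q$ whose average is the centroid of $\mathcal K_\theta$ is central. The central measures form a convex set. By continuity and the compactness of $\mathcal Q$, this set has closed graph as a function of $\theta$.

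Put $v(\theta,Q)=(1-\frac\epsilon2)E_\gamma\tilde\psi_\theta+\frac\epsilon2E_Q\psi_\theta$, and consider the correspondence

$$(\theta,Q)\mapsto\{F(\theta,v(\theta,Q))\}\times\{\text{measures central at }\theta\}.$$

It has closed graph and nonempty convex values in the compact convex set $\Theta\times\mathcal Q$. The Kakutani–Fan–Glicksberg theorem [15] gives a fixed point $(\theta,Q_0)$. Write $v=v(\theta,Q_0)$ and $\mathcal K=\mathcal K_\theta$.

*Two laws with the same averages.* By Auerbach's lemma, the span of $\mathcal K-\mathcal K$ has coordinates in which $\mathcal K-\mathcal K$ lies between the unit $\ell_1$ ball and the unit cube. In these coordinates, $\tilde\psi_\theta-E_\gamma\tilde\psi_\theta$ takes values in the cube.

Apply Theorem 2 to this function, with contamination $\epsilon/2$ and tolerance $\epsilon/(2D(D+1))$. Then $\ell\le CL$. We obtain $\beta\in\mathcal C_s$ with $\|\beta-\beta_0\|\ge c\epsilon\kappa/L$, and a law $P'=(1-\frac\epsilon2)G_\beta+\frac\epsilon2Q'$ with

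$$\Delta:=E_{P'}\tilde\psi_\theta-E_\gamma\tilde\psi_\theta\in\frac{\epsilon}{2(D+1)}(\mathcal K-\mathcal K).$$

Replacing $Q'$ by its image under $\Pi$ does not change $\Delta$, so we may assume $Q'\in\mathcal Q$. Since $Q_0$ is central, some $Q_1\in\mathcal Q$ satisfies

$$E_{Q_1}\psi_\theta=E_{Q_0}\psi_\theta-\frac{2-\epsilon}{\epsilon}\Delta.$$

The laws

$$P_0=(1-\tfrac\epsilon2)\gamma+\tfrac\epsilon2Q_0,\qquad P_1=(1-\tfrac\epsilon2)P'+\tfrac\epsilon2Q_1$$

are $\epsilon$-contaminations of $G_{\beta_0}$ and $G_\beta$, respectively. Both give $\tilde\psi_\theta$ the average $v$. By (8), $\theta$ is a $\tau$-solution at both. So $\hat\beta(\theta)$ errs by at least $\|\beta-\beta_0\|/2$ at one of them.

**Part (b).** We construct two systems.

*The entrywise system.* For each entry of $A_\beta$, apply Lemma 1 to $u=(z_i^2,y_j^2,z_iy_j)$. The covariance of this feature is a quadratic function of its bounded mean. Hence (C1) and (C2) hold with absolute constants. With $CmL$ equations, we obtain a matrix $\hat A$ whose entries err by at most $\delta=C\epsilon\log(1/\epsilon)$.

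Let $\hat\beta\in\mathcal C_s$ minimize the largest absolute entry of $A_{\hat\beta}-\hat A$. All entries of $A_{\hat\beta}-A_\beta$ are then at most $2\delta$ in absolute value. Thus $\|\hat B-B\|_F\le2\delta\sqrt{2s}$. The matrix $\Delta=\hat\Omega-\Omega$ has at most $2s$ nonzero entries, so

$$\tfrac14\|\Delta\|_F^2\le\operatorname{tr}\big[\Delta(\Omega^{-1}-\hat\Omega^{-1})\big]\le\|\Delta\|_F\big(2\delta\sqrt{2s}+2\|\hat B-B\|_F\big).$$

The bias is therefore at most $C\delta\sqrt s$.

*The sketched system.* Put $k=\lfloor c\sqrt{D/L}\rfloor\le m$. Since $D\ge CmL^3$ and $s\le10\sqrt m$, we have $k\ge Cs\log m$.

If $k\ge p+q$, Lemmas 1 and 2 give a system of size at most $D$. Read out the member of $\mathcal C_s$ whose sketched mean is closest to the last center. By (2), the bias is at most $C\delta\sqrt{m/k}$.

If $k<p+q$, then $m/k>q\ge s/10$, so the entrywise system already meets this bound.

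The better of the two systems therefore has bias at most

$$C\delta\min\{\sqrt s,\sqrt{m/k}\}\le C\epsilon\kappa L^{5/4}.\qquad∎$$
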